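\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\A}{\bm{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}
\begin{frontmatter}

\title{Sharp Restricted Isometry Thresholds for $\ell_p^p/\ell_q^p$ Ratio Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizing the ratio $\ell_p^p/\ell_q^p$, with $0<p\le1<q$, is a scale-invariant way to recover sparse signals. The known conditions on $\delta_{2k}$ for recovering all $k$-sparse signals are restrictive: they require $\delta_{2k}<1/\sqrt{17}$ for $\ell_1/\ell_2$, and the bound for $\ell_1/\ell_q$ vanishes as $q\to1$. We prove exact and stable recovery for all $0<p\le1<q\le2$ under an explicit condition $\delta_{2k}<\Delta_{p,q}$, where $\Delta_{p,q}>0.6298$. The constant $\Delta_{p,q}$ is best possible when $q=2$ and in a region that contains every $q\le3/2$. In that region it equals the sharp constant of $\ell_p$-minimization, which is $1/\sqrt2$ for $p=1$. For $q=2$ it is strictly smaller, and for $\ell_1/\ell_2$ it is $(\sqrt{9+6\sqrt3}-1)/(\sqrt{9+6\sqrt3}+1)=0.6298\ldots$. For $q>2$ we show that the optimal threshold is asymptotic to $c_pk^{-p(1/2-1/q)}$, with an explicit $c_p$. We also obtain sub-Gaussian sample complexity bounds for all $(p,q)$, with the optimal power of $k$.
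\end{abstract}

\begin{keyword}
Compressed Sensing \sep Norm-Ratio Minimization \sep Stable Recovery \sep Restricted Isometry Property \sep Sharp Threshold \sep Sample Complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

In compressed sensing one observes $\bm b=\A\x+\bm e$, where $\A\in\mathbb R^{m\times n}$ has few rows and $\|\bm e\|_2\le\epsilon$, and one wishes to reconstruct the $k$-sparse signal $\x$. A common way to assess a decoder is to ask how large the restricted isometry constant (RIC) $\delta_{2k}$ of $\A$ may be. For $\ell_1$-minimization the answer is $\delta_{2k}<1/\sqrt2$, by the work of Cai and Zhang \cite{CZ} and the examples of Davies and Gribonval \cite{DG}. Zhang and Li \cite{ZL} obtained the sharp constant for $\ell_p$-minimization with $0<p<1$.

Ratio models such as $\ell_1/\ell_2$ \cite{RWDL,XNTW} and $\ell_1/\ell_q$ \cite{ZY} share the scale invariance of the $\ell_0$ count. They are instances of
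\begin{equation}\label{eq:model}
\Q^\epsilon_{p,q}:\quad \inf_{\z\ne\bm0}\bigl\{R(\z)\ \big|\ \|\A\z-\bm b\|_2\le\epsilon\bigr\},\qquad R(\z):=\frac{\|\z\|_p^p}{\|\z\|_q^p},
\end{equation}
where $0<p\le1<q<\infty$. We write $\Q_{p,q}$ when $\epsilon=0$. Conditions on $\delta_{2k}$ for $p=1$ appear in \cite{XSG,ZHW}, and Zhu et al.\ \cite{Zhu} treated general $(p,q)$. The strongest result we know is that of Yu and Huang \cite[Theorem 5.3]{YH}, recalled below as Theorem~\ref{thm:YH}. To cover all $k$-sparse signals it requires
\begin{equation}\label{eq:old}
\delta_{2k}<\bigl(1+k^{\max\{1-2/q,\,0\}}z_0^{2q}\bigr)^{-1/2},\qquad\text{where } z_0^q=z_0^p+2.
\end{equation}
This bound is always below $1/\sqrt{10}$. It equals $1/\sqrt{17}$ for $\ell_1/\ell_2$, tends to $0$ when $p=1$ and $q\to1$, and decays like $k^{-(1/2-1/q)}$ when $q>2$. Our first goal is to decide which of these limitations belong to the model and which come from the analysis.

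Our second goal concerns the number of measurements. Extending the $\ell_1/\ell_2$ analysis of Xu et al.\ \cite{XNTW}, Yu and Huang showed that, for $p=1$, about $k^{2-2/q}\log n$ sub-Gaussian measurements suffice when $q\ge2$. When $q<2$ they need $C_qk\log(en/k)$ measurements, with $C_q\to\infty$ as $q\to1$. They left the range $p<1$ open and made no claim of optimality.

Our contributions are the following.
\begin{enumerate}[{\rm(i)}]
\item For $q\le2$ and every $k$, we prove stable recovery when $\delta_{2k}<\Delta_{p,q}$, with the constant defined in \eqref{eq:Delta} (Theorem~\ref{thm:main}). It satisfies
\[
\Delta_{p,q}\ge\Delta_{1,2}=\frac{\sqrt{9+6\sqrt3}-1}{\sqrt{9+6\sqrt3}+1}=0.6298\ldots
\]
A signal-dependent companion (Theorem~\ref{thm:beta}) improves both the condition and the error constant of \cite[Theorem 5.3]{YH} for all values of its parameters.
\item We show that $\Delta_{p,q}$ cannot be increased when $q=2$, or when $(p,q)$ lies in an explicit region containing all $q\le3/2$ (Theorem~\ref{thm:sharp}). In that region the ratio model has the same threshold as $\ell_p$-minimization, while for $q=2$ its threshold is strictly smaller. For the remaining pairs, all of which have $3/2<q<2$, we give upper and lower bounds but not the exact value.
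\item For $q>2$ we prove that the optimal threshold is $(c_p+o(1))k^{-p(1/2-1/q)}$, and we compute $c_p$ (Theorem~\ref{thm:large}).
\item We give sample complexity bounds for all $(p,q)$, with constants independent of $p$ and $q$. The superlinear power of $k$ that appears for $q>2$ is necessary for every matrix (Theorem~\ref{thm:sample}).
\end{enumerate}

The analyses cited above bound the denominator of $R$ by the triangle inequality. Our main new tool, Lemma~\ref{lem:cone}, avoids that step: it rescales the signal to have the same $\ell_q$ norm as its competitor, and then compares the two coordinate by coordinate. To pass from this lemma to a condition on $\delta_{2k}$ we use the method of \cite{CZ,ZL}. Our counterexamples use the matrices of \cite{DG}, applied to pairs of vectors designed for the ratio model.

Section~\ref{sec:prelim} fixes notation and collects known tools. Section~\ref{sec:stable} proves the recovery guarantees, and Section~\ref{sec:sharp} examines their sharpness. Section~\ref{sec:sample} treats sample complexity, and Section~\ref{sec:concl} lists what remains open.

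\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $0<p\le1<q<\infty$ and $1\le k\le n$. The vector $\h_{\max(s)}$ keeps $s$ entries of $\h$ of largest modulus and is zero elsewhere, and $\h_{-\max(s)}:=\h-\h_{\max(s)}$. We write $\bm1_N$ and $\bm0_N$ for the constant vectors of length $N$. By H\"older's inequality, a nonzero $k$-sparse $\x$ has $R(\x)\le k^{1-p/q}$, with equality when it has $k$ nonzero entries of equal modulus.

\begin{definition}[RIC and optimal threshold]
The RIC $\delta_s=\delta_s(\A)$ is the least $\delta\ge0$ such that $\bigl|\|\A\bm v\|_2^2-\|\bm v\|_2^2\bigr|\le\delta\|\bm v\|_2^2$ for every $s$-sparse $\bm v$. We say that $\A$ allows uniform recovery of order $k$ if each nonzero $k$-sparse $\x$ is the unique solution of $\Q_{p,q}$ with $\bm b=\A\x$. The optimal threshold $\delta^*_k(p,q)$ is the infimum of $\delta_{2k}(\A)$ over the matrices, of any size, that do not allow it.
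\end{definition}

Let $\x$ be supported in a set $S$ of size $k$, and let $\h=\z-\x$. Subadditivity of $|\cdot|^p$ gives $\|\z\|_p^p\ge\|\x\|_p^p-\|\h_S\|_p^p+\|\h_{S^c}\|_p^p$, and therefore
\begin{equation}\label{eq:basic}
\|\h_{-\max(k)}\|_p^p\le\|\h_{\max(k)}\|_p^p+\|\z\|_p^p-\|\x\|_p^p.
\end{equation}
If $R(\z)\le R(\x)$, then $\|\z\|_p^p\le R(\x)(\|\x\|_q^p+\|\h\|_q^p)$. This yields the inequality used in \cite{ZY,Zhu,YH}:
\begin{equation}\label{eq:oldcone}
\|\h_{-\max(k)}\|_p^p\le\|\h_{\max(k)}\|_p^p+R(\x)\|\h\|_q^p.
\end{equation}

The next two lemmas put the technique of Cai and Zhang \cite{CZ} and of Zhang and Li \cite{ZL} in the form we need. We include their proofs.

\begin{lemma}[cf.\ {\cite[Lemma 2.2]{ZL}}]\label{lem:atoms}
Let $s\ge1$ be an integer, and let $P>0$ satisfy $P\ge\max\{\|\bm v\|_p^p,\ s\|\bm v\|_\infty^p\}$. There is a finitely valued random $s$-sparse vector $\bm u$, supported in $\operatorname{supp}(\bm v)$, with $\E\bm u=\bm v$ and $\E\|\bm u\|_2^2=(P/s)\|\bm v\|_{2-p}^{2-p}$.
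\end{lemma}

\begin{proof}
The numbers $\pi_i=s|v_i|^p/P$ form a point of the polytope $\{\bm\pi\in[0,1]^n:\sum_i\pi_i\le s\}$, whose vertices are $0$--$1$ vectors. Hence there is a random set $I\subseteq\operatorname{supp}(\bm v)$ with $|I|\le s$ and $\mathbb P(i\in I)=\pi_i$. Put $u_i=v_i/\pi_i$ for $i\in I$, and $u_i=0$ otherwise.
\end{proof}

\begin{lemma}\label{lem:rip}
Let $\delta_{2k}<\Delta<1$ and $\theta:=(1-\Delta)/(1+\Delta)$. Let $1\le j\le k$, $\h_0:=\h_{\max(j)}$ and $\h_1:=\h-\h_0$. Let $\bm u$ be a finitely valued random $(2k-j)$-sparse vector, supported in $\operatorname{supp}(\h_1)$, with mean $\h_1$. Put $H:=\|\h_0\|_2^2$, $T:=\|\h_1\|_2^2$ and $V:=\E\|\bm u\|_2^2$. Let $r\in[(1-\theta)/2,1]$ and $g:=2r-1+\theta$, and assume that $g=0$ or $j=k$. If
\begin{equation}\label{eq:crit}
r^2V\le\theta H+gT,
\end{equation}
then
\[
\|\h_0\|_2\le\frac{\sqrt{1+\delta_{2k}}}{1-\delta_{2k}/\Delta}\,\|\A\h\|_2 .
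\]
For $g=0$, condition \eqref{eq:crit} reads $V\le(\Delta^{-2}-1)H$.
\end{lemma}

\begin{proof}
Put $\bm\Phi:=\A/\sqrt{1+\delta_{2k}}$, $\eta:=\|\bm\Phi\h\|_2$ and $\vartheta:=(1-\delta_{2k})/(1+\delta_{2k})\in(\theta,1]$. Every $2k$-sparse $\bm v$ satisfies $\vartheta\|\bm v\|_2^2\le\|\bm\Phi\bm v\|_2^2\le\|\bm v\|_2^2$. Let $s:=1-\theta-r$, so that $r^2-s^2=(1-\theta)g$, and note that $0\le g\le1+\theta$.

The random vectors $\bm v:=\h_0+r\bm u$ and $\bm w:=\theta\h_0-s\bm u$ are $2k$-sparse. Their means have difference $(1-\theta)\h$ and sum $(1+\theta-g)\h_0+g\h$. Separating means and variances gives
\[
\E\|\bm\Phi\bm v\|_2^2-\E\|\bm\Phi\bm w\|_2^2
=(1-\theta)\bigl[(1+\theta-g)\langle\bm\Phi\h,\bm\Phi\h_0\rangle+g\eta^2+g\,\E\|\bm\Phi(\bm u-\h_1)\|_2^2\bigr].
\]
The left side is at least $(\vartheta-\theta^2)H+(\vartheta r^2-s^2)V$. If $j=k$ and $\bm u'$ is an independent copy of $\bm u$, then $\bm u-\bm u'$ is $2k$-sparse, so
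\[
\E\|\bm\Phi(\bm u-\h_1)\|_2^2=\tfrac12\E\|\bm\Phi(\bm u-\bm u')\|_2^2\le V-T.
\]
If $g=0$ this bound is not needed. In either case,
\[
(\vartheta-\theta^2)H-(1-\vartheta)r^2V+(1-\theta)gT\le(1-\theta)\bigl[(1+\theta-g)\eta\sqrt H+g\eta^2\bigr].
\]
By \eqref{eq:crit}, the left side is at least $(\vartheta-\theta)(1+\theta)H$. If $\eta<\sqrt H$, the right side is at most $(1-\theta^2)\eta\sqrt H$, and so $\sqrt H\le\frac{1-\theta}{\vartheta-\theta}\eta$. The same bound is trivial if $\eta\ge\sqrt H$. Finally, $\frac{1-\theta}{\vartheta-\theta}=\frac{1+\delta_{2k}}{1-\delta_{2k}/\Delta}$ and $\frac{4\theta}{(1-\theta)^2}=\Delta^{-2}-1$.
\end{proof}

\section{Stable Recovery Guarantees for $k$-Sparse Signals}\label{sec:stable}

This section proves the main result, which concerns $q\le2$. It then gives a signal-dependent result for all $q$, and compares both with \cite{YH}.

\subsection{RIP Analysis for $1<q\le2$}

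Set $B_{p,2}:=1$ and
\[
B_{p,q}:=\frac2q\Bigl(\frac{2-p}{2-q}\Bigr)^{\frac{2-q}{q-p}}>1\qquad(1<q<2).
\]
For $t>1$ let
\[
\varphi(t):=\min\bigl\{t^2,\ 1+B_{p,q}(t^2-1)(1-t^{p-2})\bigr\},
\]
and define
\begin{equation}\label{eq:Delta}
\begin{aligned}
\mu_{p,q}&:=\min_{t>1}\frac{1+\varphi(t)}{t^p-1},&\qquad\Delta_{p,q}&:=\frac{\mu_{p,q}}{\mu_{p,q}+2},\\
\mu_p&:=\min_{t>1}\frac{1+t^2}{t^p-1},&\Delta_p&:=\frac{\mu_p}{\mu_p+2}.
\end{aligned}
\end{equation}
Both minima exist, since the quotients tend to infinity at both ends of $(1,\infty)$. The stationarity condition for $\mu_p$, written in $\eta=t^{-p}$, is $\frac p2\eta^{2/p}+\eta=1-\frac p2$, and it gives $\Delta_p=\eta/(2-p-\eta)$. Thus $\Delta_p$ is the sharp constant of $\ell_p$-minimization \cite{DG,ZL}. In particular $\Delta_1=1/\sqrt2$.

Two lemmas precede the theorem. The first records properties of these constants.

\begin{lemma}\label{lem:const}
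Let $1<q\le2$.
\begin{enumerate}[{\rm(i)}]
\item $\sqrt{9+6\sqrt3}-1=\mu_{1,2}\le\mu_{p,2}\le\mu_{p,q}\le\mu_p$, and $\mu_{p,2}<\mu_p$.
\item If $1\le t^{2-p}\le\sqrt2$, then $\mu_p(t^p-1)\le2$.
\item If $B_{p,q}\ge2$, then $\mu_{p,q}=\mu_p$. The hypothesis holds whenever $q\le3/2$, and also when $p=1$ and $q\le5/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The comparisons at fixed $p$ follow from $B_{p,q}\ge1$ and from $1+(t^2-1)(1-t^{p-2})<t^2$. Moreover,
\[
1+\mu_{p,2}=\min_{t>1}\frac{t^{2-p}+t^{-2}}{1-t^{-p}},
\]
and this quotient decreases in $p$. For $p=1$ its square is $(y-1)^2(y+2)/(y-2)$, where $y=t+1/t>2$. The minimum is $9+6\sqrt3$, attained at $y=1+\sqrt3$.

For the other two parts put $\gamma:=p/(2-p)\in(0,1]$ and $w:=t^{2-p}$, so that $t^p=w^\gamma$ and $t^2=w^{1+\gamma}$. Let $W:=1+\sqrt2$. We claim that
\begin{equation}\label{eq:gamma}
\frac a{w^\gamma-1}-\mu_p\ge\frac a{w-1}-2W\qquad\text{if }1<w\le2\text{ and }a\ge4\ln w .
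\end{equation}
The choice $t^{2-p}=W$ in \eqref{eq:Delta} shows that the left side is at least
\[
f(\gamma):=\frac a{w^\gamma-1}-W-\frac{W+1}{W^\gamma-1}.
\]
In terms of the decreasing function $\chi(y):=(y/\sinh y)^2$,
\[
\gamma^2f'(\gamma)=\frac{W+1}{\ln W}\,\chi\Bigl(\frac{\gamma\ln W}2\Bigr)-\frac a{\ln w}\,\chi\Bigl(\frac{\gamma\ln w}2\Bigr).
\]
This is negative, because $(W+1)/\ln W=3.87\ldots<4$ and $w<W$. Hence $f(\gamma)\ge f(1)$, which is the right side of \eqref{eq:gamma}.

(ii) It suffices to treat $w=\sqrt2$. With $a=2$, the right side of \eqref{eq:gamma} is then zero.

(iii) We must show that $(1+\varphi(t))/(t^p-1)\ge\mu_p$ for all $t>1$. If $w\ge2$, then $\varphi(t)=t^2$ and this is clear. If $w<2$, then $\varphi(t)\ge1+2(t^2-1)(1-1/w)$. Take $a:=2(w-1+1/w)\ge2(1+\ln^2w)\ge4\ln w$. By \eqref{eq:gamma} and the arithmetic--geometric mean inequality,
\begin{align*}
\frac{1+\varphi(t)}{t^p-1}-\mu_p&\ge2(w-1)+\frac a{w^\gamma-1}-\mu_p\\
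&\ge2(w-1)+\frac2{w(w-1)}-2\sqrt2\ \ge\ \frac4{\sqrt w}-2\sqrt2\ \ge\ 0 .
\end{align*}
Finally, $B_{p,q}=\frac2qX^{1/(X-1)}$ with $X:=(2-p)/(2-q)>1$, and $X^{1/(X-1)}$ decreases in $X$. If $q\le3/2$, then $X\le4$ and $B_{p,q}\ge\frac43\,4^{1/3}>2$. If $p=1$ and $q\le5/3$, then $X\le3$ and $B_{p,q}\ge\frac65\sqrt3>2$.
\end{proof}

The second lemma replaces \eqref{eq:oldcone}. It says that an error with a long tail must have much energy in its $k$ largest entries.

\begin{lemma}\label{lem:cone}
Let $1<q\le2$. Let $\x$ and $\z$ be nonzero, with $\x$ $k$-sparse and $R(\z)\le R(\x)$, and put $\h:=\z-\x$. Suppose that the $k$ largest entries of $\h$ have modulus at least $1$, and that
\[
\|\h_{-\max(k)}\|_p^p=\|\h_{-\max(k)}\|_2^2=kt^p,\qquad t^{2-p}\ge\sqrt2 .
\]
Then $\|\h_{\max(k)}\|_2^2\ge k\varphi(t)$.
\end{lemma}

\begin{proof}
Write $H:=\|\h_{\max(k)}\|_2^2$, $B:=B_{p,q}$ and $\lambda:=\|\z\|_q/\|\x\|_q$. Then
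\begin{equation}\label{eq:lambda}
\|\z\|_q=\|\lambda\x\|_q,\qquad\|\z\|_p\le\|\lambda\x\|_p .
\end{equation}
If $\lambda\le1$, then \eqref{eq:basic} and H\"older's inequality give $kt^p\le k^{1-p/2}H^{p/2}$, so $H\ge kt^2\ge k\varphi(t)$. From now on let $\lambda>1$.

\emph{Step 1: two test functions.} Put
\[
c:=\max\Bigl\{\frac1\lambda,\frac1t\Bigr\}<1,\qquad\alpha:=B(1-c^2),\qquad
u_0:=\begin{cases}t(1+c^2/\alpha)^{1/(2-p)},&\lambda\le t,\\ t,&\lambda>t.\end{cases}
\]
Note that $u_0>1$. For $u\ge0$ and $v:=u/u_0$, define
\[
G(u):=2\alpha u_0^2\Bigl(\frac{v^p}p-\frac{v^2}2\Bigr),\qquad
F(u):=2\rho\alpha u_0^2\Bigl(\frac{v^p}p-\frac{v^q}q\Bigr),
\]
where $\rho>0$ is chosen so that $F(1)=G(1)$. Both functions vanish at $0$, increase on $[0,u_0]$ and decrease on $[u_0,\infty)$. We claim:
\begin{enumerate}[{\rm(a)}]
\item $F(y)-F(\zeta)\le G(y)-G(\zeta)$ whenever $1\le y\le u_0$ and $0\le\zeta\le y$;
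\item $F(u)+(1-c^2)u^2$ is nondecreasing on $[0,\infty)$.
\end{enumerate}
For $q=2$ we have $F=G$ and $\alpha=1-c^2$, so both claims are clear.

Let $q<2$. On $(0,u_0)$ the quotient $G'/F'=\rho^{-1}(1-v^{2-p})/(1-v^{q-p})$ is increasing, because $y\mapsto y^{(2-p)/(q-p)}$ is convex. By Rolle's theorem it equals $1$ at some point of $(0,1)$. Hence $F-G$ is nonnegative on $[0,1]$, and is nonpositive and nonincreasing on $[1,u_0]$. This proves (a). It also gives $F(u_0)\le G(u_0)$, that is, $\rho\le\frac{q(2-p)}{2(q-p)}$. The function $v^{q-2}-v^{p-2}$ is largest when $v^{q-p}=(2-p)/(2-q)$. Therefore
\[
-\frac{F'(u)}{2u}=\rho\alpha\,(v^{q-2}-v^{p-2})\le\rho\alpha\,\frac{q-p}{2-p}\Bigl(\frac{2-q}{2-p}\Bigr)^{\frac{2-q}{q-p}}\le\frac\alpha B=1-c^2,
\]
which proves (b).

Set $M:=G(t)-c^2t^2$. If $\lambda\le t$, then
\begin{equation}\label{eq:Mmax}
G(u)-c^2u^2=(\alpha+c^2)\Bigl(\frac2pt^{2-p}u^p-u^2\Bigr)\le M\qquad(u\ge0),
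\end{equation}
since the maximum is attained at $u=t$. In particular $M\ge0$. If $\lambda>t$, then $M=B(t^2-1)/\gamma-1$ with $\gamma=p/(2-p)\le1$. Again $M\ge0$, because $t^2\ge2^{(1+\gamma)/2}\ge1+\gamma$.

\emph{Step 2: a scalar inequality.} We show that for all $y,\zeta\ge0$,
\begin{equation}\label{eq:scalar}
J(y,\zeta):=F(y)-F(\zeta)-\max\{1,(\zeta-y/\lambda)^2\}\le M .
\end{equation}
We use the identity
\begin{equation}\label{eq:ident}
(\zeta-cy)^2=(1-c^2)(\zeta^2-y^2)+(y-c\zeta)^2 .
\end{equation}
If $\zeta\ge y$, then (b), \eqref{eq:ident} and $1/\lambda\le c<1$ give
\[
F(y)-F(\zeta)\le(1-c^2)(\zeta^2-y^2)\le(\zeta-cy)^2\le(\zeta-y/\lambda)^2,
\]
so $J\le0$. If $u_0\le\zeta<y$, then $F(y)\le F(\zeta)$, and again $J\le0$.

It remains to treat $\zeta<\min\{y,u_0\}$, where $F(\zeta)\ge0$. If $\lambda>t$, then $J\le F(u_0)-1\le G(t)-1=M$. So let $\lambda\le t$, which means $c=1/\lambda$. If $y<1$, then $J(y,\zeta)\le F(1)-1=J(1,0)$. If $y>u_0$, multiplying both $y$ and $\zeta$ by $u_0/y$ does not decrease any of the three signed terms of $J$. We may therefore assume $1\le y\le u_0$. With $d:=y-\zeta>0$, we have
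\[
y^p-\zeta^p\le d^p,\qquad y^2-\zeta^2\ge d^2,\qquad y-c\zeta\ge d.
\]
Since $\alpha\ge1-c^2$, it follows from (a), \eqref{eq:ident} and \eqref{eq:Mmax} that
\begin{align*}
J(y,\zeta)&\le\frac{2\alpha}pu_0^{2-p}(y^p-\zeta^p)-(\alpha-1+c^2)(y^2-\zeta^2)-(y-c\zeta)^2\\
&\le G(d)-c^2d^2\le M .
\end{align*}

\emph{Step 3: summation.} Choose $S\supseteq\operatorname{supp}(\x)$ with $|S|=k$. By \eqref{eq:lambda}, we have $\sum_iF(|z_i|)\le\sum_{i\in S}F(\lambda|x_i|)$. Apply \eqref{eq:scalar} with $y=\lambda|x_i|$ and $\zeta=|z_i|$, and note that $|\zeta-y/\lambda|\le|h_i|$. Since $\h=\z$ outside $S$, we obtain
\begin{equation}\label{eq:sumS}
\sum_{i\notin S}F(|h_i|)-\sum_{i\in S}\max\{1,h_i^2\}\le kM .
\end{equation}
Let $K$ be the support of $\h_{\max(k)}$, and match $S\setminus K$ bijectively with $K\setminus S$. For a matched pair $i\in S\setminus K$ and $j\in K\setminus S$, put $\bar u:=\max\{1,|h_i|\}\le|h_j|$. As $F$ increases on $[0,1]$, claim (b) gives
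\[
F(|h_i|)+\bar u^2\le F(\bar u)+\bar u^2\le F(|h_j|)+h_j^2 .
\]
Hence replacing $S$ by $K$ does not increase the left side of \eqref{eq:sumS}, and $\sum_{i\notin K}F(|h_i|)-H\le kM$.

Since $p<q\le2$, H\"older's inequality gives $\|\h_{-\max(k)}\|_q^q\le kt^p$. Thus $\sum_{i\notin K}F(|h_i|)\ge kt^pF(1)=kt^pG(1)$, and
\[
\frac Hk\ge t^pG(1)-G(t)+c^2t^2=B(1-c^2)(t^2-t^p)+c^2t^2 .
\]
The right side is affine in $c^2\in[t^{-2},1]$. Its values at the two endpoints are $1+B(t^2-1)(1-t^{p-2})$ and $t^2$, so it is at least $\varphi(t)$.
\end{proof}

We now state the main result. It applies to every feasible point whose objective value is at most that of the signal, so it does not presuppose that the infimum in \eqref{eq:model} is attained.

\begin{theorem}[Stable recovery]\label{thm:main}
Let $0<p\le1<q\le2$, and assume that $\delta_{2k}<\Delta_{p,q}$. Let $\x\ne\bm0$ be $k$-sparse with $\|\A\x-\bm b\|_2\le\epsilon$. Then every feasible point $\hat\x$ of $\Q^\epsilon_{p,q}$ with $R(\hat\x)\le R(\x)$, and in particular every solution, satisfies
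\begin{equation}\label{eq:mainbound}
\|\hat\x-\x\|_2\le\frac{2\epsilon\sqrt{1+\delta_{2k}}\,\sqrt{1+\sqrt2}}{1-\delta_{2k}/\Delta_{p,q}} .
\end{equation}
Consequently, $\A$ allows uniform recovery of order $k$.
\end{theorem}

\begin{proof}
Let $\h:=\hat\x-\x$, so that $\|\A\h\|_2\le2\epsilon$. We use the notation of Lemma~\ref{lem:rip} with $j=k$ and $\Delta=\Delta_{p,q}$. Then $\theta=1/(1+\mu_{p,q})$, and the definition of $\mu_{p,q}$ gives
\begin{equation}\label{eq:theta}
t^p-1\le\theta\bigl(\varphi(t)+t^p\bigr)\qquad\text{for all }t>1 .
\end{equation}
Since $\|\h\|_2^2=H+T$, it is enough to prove $T\le\sqrt2H$ and to verify \eqref{eq:crit} for some $\bm u$ and $r$. If $\h_1=\bm0$, take $\bm u=\bm0$. So let $\h_1\ne\bm0$.

Put $\tau:=\|\h_1\|_\infty$ and $P:=\max\{\|\h_1\|_p^p,k\tau^p\}$. Both claims are homogeneous, so we may rescale $\x$ and $\hat\x$ by a common factor to have $T=P$. Write
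\[
T=P=k\nu,\qquad\nu=t^p.
\]
From $T\le\tau^{2-p}P$ we get $\tau\ge1$. Hence $\nu\ge1$, the $k$ largest entries of $\h$ have modulus at least $1$, and $H\ge k$. H\"older's inequality gives $\|\h_1\|_{2-p}^{2-p}\le k\nu$, so Lemma~\ref{lem:atoms} with $s=k$ provides $\bm u$ with $V\le k\nu^2$.

We first show that
\begin{equation}\label{eq:two}
k(\nu-1)\le\theta(H+T)\qquad\text{and}\qquad T\le\sqrt2H .
\end{equation}
Let $w:=t^{2-p}$. If $w<\sqrt2$, then Lemma~\ref{lem:const} gives $\mu_{p,q}(\nu-1)\le2\le1+H/k$, which is the first inequality. The second follows from $T/H\le\nu\le w$. If $w\ge\sqrt2$, then
\begin{equation}\label{eq:Hphi}
H\ge k\varphi(t).
\end{equation}
Indeed, either $P=\|\h_1\|_p^p$ and Lemma~\ref{lem:cone} applies, or $t=\tau$ and $H\ge kt^2$. The first inequality in \eqref{eq:two} now follows from \eqref{eq:theta}. For the second, $B_{p,q}\ge1$ and $t\le w$ give
\[
\frac HT\ge\frac{\varphi(t)}{t^p}\ge w-1+t^{-2}\ge w-1+w^{-2}\ge\sqrt2-\frac12>\frac1{\sqrt2}.
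\]

It remains to choose $r$. Let $\nu_1=t_1^p:=2/(1-\theta)>2$. If $\nu\le\nu_1$, take $r=1/\nu$. By \eqref{eq:two},
\[
\theta H+gT=\theta(H+T)+k(2-\nu)\ge k\ge r^2V .
\]
If $\nu>\nu_1$, take $r=1/\nu_1$, so that $g=0$. Here $w\ge\nu>2$, so \eqref{eq:Hphi} holds. The function $\varphi(t)/t^{2p}$ is the minimum of $t^{2-2p}$ and
\[
(1-B_{p,q})t^{-2p}+B_{p,q}t^{2-2p}+B_{p,q}(t^{-p-2}-t^{-p}).
\]
Each of these terms is nondecreasing where $t^p\ge2$. For the last one this holds because $t^2\ge2^{2/p}\ge1+2/p$ there. Also, \eqref{eq:theta} gives $\theta\varphi(t_1)\ge(1-\theta)\nu_1-1=1$. Therefore
\[
\theta H\ge k\theta\varphi(t)\ge k\theta\varphi(t_1)\frac{\nu^2}{\nu_1^2}\ge r^2V .
\]
Thus \eqref{eq:crit} holds in both cases, and Lemma~\ref{lem:rip} yields \eqref{eq:mainbound}. The last assertion is the case $\epsilon=0$.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:const} gives the following explicit conditions.

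\begin{corollary}\label{cor:explicit}
The conclusion of Theorem~\ref{thm:main} holds in each of these cases:
\begin{enumerate}[{\rm(i)}]
\item $0<p\le1<q\le2$ and $\delta_{2k}<\Delta_{1,2}=0.6298\ldots$;
\item $0<p\le1<q\le3/2$ and $\delta_{2k}<\Delta_p$;
\item $p=1$, $1<q\le5/3$ and $\delta_{2k}<1/\sqrt2$.
\end{enumerate}
\end{corollary}

\subsection{A Signal-Dependent Condition and Comparison with Earlier Bounds}

The results of \cite{Zhu,YH} allow any $q>1$ and use a bound $\beta$ on $\|\x\|_p/\|\x\|_q$. In that setting, write
\[
\kappa:=k^{\max\{1/2-1/q,\,0\}},\qquad\xi:=\beta^pk^{p/q-1},\qquad\psi(d):=1+\xi(\kappa^q+d)^{p/q}.
\]
The quotient $\psi(d)/d$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$. So $\psi$ has a unique positive fixed point $D>1$, and $d\le\psi(d)$ holds exactly when $d\le D$.

\begin{theorem}\label{thm:beta}
Let $q>1$. Let $\x\ne\bm0$ be $k$-sparse, with $\|\x\|_p/\|\x\|_q\le\beta$ and $\|\A\x-\bm b\|_2\le\epsilon$. If $\delta_{2k}<1/\sqrt{1+D^2}$, then every feasible point $\hat\x$ of $\Q^\epsilon_{p,q}$ with $R(\hat\x)\le R(\x)$ satisfies
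\[
\|\hat\x-\x\|_2\le\frac{2\epsilon\sqrt{1+\delta_{2k}}\,\sqrt{1+D}}{1-\delta_{2k}\sqrt{1+D^2}} .
\]
\end{theorem}

\begin{proof}
Assume $\h:=\hat\x-\x\ne\bm0$, use the notation of Lemma~\ref{lem:rip} with $j=k$, and rescale so that $H=k$. Then $\|\h_1\|_\infty\le1$, $\|\h_0\|_p^p\le k$ and $\|\h_0\|_q^q\le k\kappa^q$. With $d:=\|\h_1\|_p^p/k$, we have $\|\h_1\|_a^a\le kd$ for every $a\ge p$. So \eqref{eq:oldcone} gives $d\le\psi(d)$, that is, $d\le D$. In particular $T\le DH$. Lemma~\ref{lem:atoms} with $s=k$ and $P=kD$ gives $V\le D^2H$. Now apply Lemma~\ref{lem:rip} with $g=0$ and $\Delta=1/\sqrt{1+D^2}$.
\end{proof}

For comparison we recall the theorem of Yu and Huang in the present notation. Their quantity $\Psi$ equals $k^{1-p/q}z_0^q$.

\begin{theorem}[{\cite[Theorem 5.3]{YH}}]\label{thm:YH}
Let $\x$ be as in Theorem~\ref{thm:beta}, and let $z_0$ be the positive root of $z^q=1+\xi(1+z^p)$. If $\delta_{2k}<(1+\kappa^2z_0^{2q})^{-1/2}$, then every solution $\hat\x$ of $\Q^\epsilon_{p,q}$ satisfies
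\[
\|\hat\x-\x\|_2\le\frac{2\epsilon\sqrt{1+\delta_{2k}}\,(1+\kappa z_0^{q/2})}{1-\delta_{2k}\sqrt{1+\kappa^2z_0^{2q}}} .
\]
\end{theorem}

\begin{proposition}\label{prop:compare}
For all $p,q,k,\beta$ we have $D<\kappa^pz_0^q$. Hence Theorem~\ref{thm:beta} has a strictly weaker hypothesis and a strictly smaller error constant than Theorem~\ref{thm:YH}. The same is true of Theorem~\ref{thm:main} when $q\le2$ and $\beta=k^{1/p-1/q}$, which is the value needed to cover all $k$-sparse signals.
\end{proposition}

\begin{proof}
By strict subadditivity of $y\mapsto y^{p/q}$, and since $\kappa\ge1$,
\[
\psi(\kappa^pz_0^q)<1+\xi\kappa^p(1+z_0^p)\le\kappa^pz_0^q.
\]
So $D<\kappa^pz_0^q\le\kappa z_0^q$, and $\sqrt{1+D}<1+\kappa z_0^{q/2}$. In the last case $\kappa=\xi=1$, and so $z_0^q>3$. It remains to note that $\Delta_{p,q}>1/\sqrt{10}$ and $\sqrt{1+\sqrt2}<1+\sqrt3$.
\end{proof}

Table~\ref{tab:compare} shows the size of the improvement.

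\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
$(p,q)$&$(1,2)$&$(1,\frac32)$&$(1,1^+)$&$(\frac12,2)$&$(\frac12,\frac32)$\\
\midrule
Condition \eqref{eq:old}&0.243&0.201&0&0.286&0.273\\
$\Delta_{p,q}$&0.630&0.707&0.707&0.826&0.858\\
\bottomrule
\end{tabular}
\caption{Bounds on $\delta_{2k}$ for recovering all $k$-sparse signals, rounded to three decimals. Every entry of the last row is sharp, by Theorem~\ref{thm:sharp}.}
\label{tab:compare}
\end{table}

\section{Sharpness of the RIP Conditions}\label{sec:sharp}

Our counterexamples rest on two known observations. The first is the construction of \cite{DG}. The second appears for $p=1$ in \cite{RWDL,ZY}.

\begin{lemma}\label{lem:fail}
Let $\h\in\mathbb R^n\setminus\{\bm0\}$, where $n\ge2k$.
\begin{enumerate}[{\rm(i)}]
\item There is a matrix $\A\in\mathbb R^{(n-1)\times n}$ with $\A\h=\bm0$ and
\begin{equation}\label{eq:rankone}
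\delta_{2k}(\A)\le\frac{\|\h_{\max(2k)}\|_2^2}{\|\h_{\max(2k)}\|_2^2+2\|\h_{-\max(2k)}\|_2^2}.
\end{equation}
\item If $\A\h=\bm0$ and $R(\h)<k^{1-p/q}$, then $\A$ does not allow uniform recovery of order $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the rows of $\bm U$ be an orthonormal basis of $\h^\perp$, and put $\varrho:=\|\h_{\max(2k)}\|_2^2/\|\h\|_2^2$. For $2k$-sparse $\bm v$, the Cauchy--Schwarz inequality gives $(1-\varrho)\|\bm v\|_2^2\le\|\bm U\bm v\|_2^2\le\|\bm v\|_2^2$. So $\A:=\sqrt{2/(2-\varrho)}\,\bm U$ has $\delta_{2k}\le\varrho/(2-\varrho)$.

(ii) Let $\x=(\bm1_k,\bm0_{n-k})$. As $L\to\infty$, we have $R(\x+L\h)\to R(\h)<R(\x)$.
\end{proof}

\subsection{The Range $1<q\le2$}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0<p\le1<q\le2$. Then
\[
\Delta_{p,q}\le\inf_k\delta_k^*(p,q)\le\limsup_{k\to\infty}\delta_k^*(p,q)\le\Delta_p .
\]
If $q=2$ or $B_{p,q}\ge2$, and in particular if $q\le3/2$, then
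\[
\inf_k\delta_k^*(p,q)=\lim_{k\to\infty}\delta_k^*(p,q)=\Delta_{p,q}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bounds we exhibit a $k$-sparse $\x$ and a vector $\z$ with $R(\z)<R(\x)$. Then $\delta_k^*(p,q)$ is at most the right side of \eqref{eq:rankone} for $\h=\z-\x$.

Let $t>1$ attain $\mu_p$, let $k$ be large, and put $N:=\lceil(k-1)t^p\rceil-1$. Consider
\[
\x=(L,\ t\bm1_{k-1},\ \bm0_N),\qquad\z=(L,\ \bm0_{k-1},\ \bm1_N).
\]
For fixed $k$ and $L\to\infty$,
\[
R(\x)=1+(k-1)t^pL^{-p}+O(L^{-q}),\qquad R(\z)=1+NL^{-p}+O(L^{-q}).
\]
Hence $R(\z)<R(\x)$ for large $L$. The difference $\h$ does not depend on $L$. As $k\to\infty$, we have $\|\h_{\max(2k)}\|_2^2/k\to1+t^2$ and $\|\h_{-\max(2k)}\|_2^2/k\to t^p-1$. So the right side of \eqref{eq:rankone} tends to $\Delta_p$. This proves the first assertion, and by Lemma~\ref{lem:const}(iii) it also settles the case $B_{p,q}\ge2$.

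Now let $q=2$, and let $t>1$ attain $\mu_{p,2}$. Define $a>0$ by $a^2=(1-t^{p-2})/(t^2-1)$, so that $t^4a^2+t^p=t^2(1+a^2)$. Fix $\nu\in(1,t^p)$, put $N:=\lfloor\nu k\rfloor$, and consider
\[
\x=(a\sqrt k,\ \bm1_{k-1},\ \bm0_N),\qquad\z=(t^2a\sqrt k,\ \bm0_{k-1},\ \bm1_N).
\]
As $k\to\infty$,
\[
k^{p/2-1}R(\x)\to(1+a^2)^{-p/2},\qquad k^{p/2-1}R(\z)\to\nu\,(t^4a^2+\nu)^{-p/2}.
\]
The second limit is strictly increasing in $\nu$, and it equals the first at $\nu=t^p$. So $R(\z)<R(\x)$ for large $k$. The square of the first entry of $\h$ is $k(t^2-1)^2a^2=k(\varphi(t)-1)$, and all other entries have modulus $1$. Thus the right side of \eqref{eq:rankone} tends to
\[
\frac{1+\varphi(t)}{1+\varphi(t)+2(\nu-1)}.
\]
Letting $\nu\uparrow t^p$ gives $\limsup_k\delta_k^*(p,2)\le\Delta_{p,2}$.
\end{proof}

\begin{remark}
Since $\Delta_{1,2}<1/\sqrt2$, there are matrices for which the RIC alone guarantees that $\ell_1$-minimization recovers every $k$-sparse signal, while $\ell_1/\ell_2$-minimization fails. In the example, the cause is a single entry of order $\sqrt k$. It changes the denominator by a constant factor and hardly changes the numerator.
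\end{remark}

\subsection{The Range $q>2$}

For $q>2$ such an entry dominates the denominator, and no threshold independent of $k$ exists.

\begin{theorem}\label{thm:large}
Fix $0<p\le1$ and $q>2$. As $k\to\infty$,
\[
\delta_k^*(p,q)=(c_p+o(1))\,k^{-p(1/2-1/q)},\qquad c_p:=p^{-p/2}\Bigl(1-\frac p2\Bigr)^{p/2-1}.
\]
In particular, $\delta_k^*(1,q)\sim\sqrt2\,k^{1/q-1/2}$.
\end{theorem}

\begin{proof}
Here $\kappa=k^{1/2-1/q}\to\infty$.

\emph{Upper bound.} Let $a:=\sqrt{2p/(2-p)}$ and $\h:=(a\sqrt k,\bm1_N)$, where
\[
N:=\bigl\lfloor(k^{1-p/q}-2)(a\sqrt k)^p\bigr\rfloor\sim a^pk\kappa^p.
\]
Then $R(\h)\le1+N(a\sqrt k)^{-p}<k^{1-p/q}$. For large $k$, Lemma~\ref{lem:fail} gives
\[
\delta_k^*(p,q)\le\frac{a^2k+2k-1}{a^2k+2N-2k+1}\sim\frac{a^2+2}{2a^p}\,\kappa^{-p}=c_p\kappa^{-p}.
\]

\emph{Lower bound.} Suppose that $\A$ does not allow uniform recovery of order $k$. By \eqref{eq:oldcone}, some nonzero $\h\in\ker\A$ satisfies
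\begin{equation}\label{eq:kerh}
\|\h\|_p^p\le2\|\h_{\max(k)}\|_p^p+k^{1-p/q}\|\h\|_q^p .
\end{equation}
Fix $\alpha\in(0,1)$ and put $j:=\lceil\alpha k\rceil$. All $O$ and $o$ terms below depend only on $p,q,\alpha$ and $k$. Rescale so that $H:=\|\h_{\max(j)}\|_2^2=k$. Let $\tau$ be the $j$-th largest modulus of an entry of $\h$, and let $d:=\|\h\|_p^p/k$.

The $j$ largest entries have mean square $k/j\le1/\alpha$. Hence $\alpha\tau^2\le1$ and $\|\h_{\max(k)}\|_p^p\le k\alpha^{-p/2}$. Split $|h_i|=(|h_i|-\tau)_++\min\{|h_i|,\tau\}$. The two parts satisfy
\[
\sum_i(|h_i|-\tau)_+^2\le H-j\tau^2\le k(1-\alpha\tau^2),\qquad\sum_i\min\{|h_i|,\tau\}^q\le\tau^{q-p}kd .
\]
Since $\|\cdot\|_q\le\|\cdot\|_2$ and $\|\cdot\|_q^p$ is subadditive, \eqref{eq:kerh} yields
\[
d\le\kappa^p(1-\alpha\tau^2)^{p/2}+O(1+d^{p/q}).
\]
It follows first that $d=O(\kappa^p)$, and then that
\[
d+2\tau^p\le\kappa^p\bigl((1-\alpha\tau^2)^{p/2}+o(1)\bigr).
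\]

Apply Lemma~\ref{lem:atoms} to $\h_{-\max(j)}$, with $s=2k-j$ and $P=k(d+2\tau^p)$. As $\|\h_{-\max(j)}\|_{2-p}^{2-p}\le\tau^{2-2p}kd$, we get
\[
\frac VH\le\frac{\kappa^{2p}}{2-\alpha}\bigl(\tau^{2-2p}(1-\alpha\tau^2)^p+o(1)\bigr)\le\bigl(\Gamma(\alpha)+o(1)\bigr)\kappa^{2p},
\]
where maximizing over $\tau$ gives
\[
\Gamma(\alpha):=\frac{p^p}{2-\alpha}\Bigl(\frac{1-p}\alpha\Bigr)^{1-p}\qquad(0^0:=1).
\]
Since $\A\h=\bm0$ and $H>0$, Lemma~\ref{lem:rip} with $g=0$ forces $\delta_{2k}(\A)\ge(\Gamma(\alpha)^{-1/2}-o(1))\kappa^{-p}$. If $p<1$, take $\alpha=2(1-p)/(2-p)$, for which $\Gamma(\alpha)=c_p^{-2}$. If $p=1$, let $\alpha\to0$ after $k\to\infty$, so that $\Gamma(\alpha)\to1/2=c_1^{-2}$.
\end{proof}

\begin{remark}
For $p<1$ and $q>2$, the optimal threshold exceeds the bound in \eqref{eq:old} by a factor of order $k^{(1-p)(1/2-1/q)}$. By Proposition~\ref{prop:compare}, Theorem~\ref{thm:beta} attains the optimal order with a condition that is valid for every $k$.
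\end{remark}

\section{Sample Complexity Bounds for $\Q_{p,q}$-Minimization}\label{sec:sample}

Let $\sqrt m\,\A$ have independent, isotropic rows of sub-Gaussian norm at most $L$. We use the following standard fact \cite[Theorem 5.65]{V}. There are $C_0,c_0>0$, depending only on $L$, such that $\delta_s(\A)\le1/4$ with probability at least $1-2e^{-c_0m}$ whenever $s\le n$ and $m\ge C_0s\log(en/s)$.

\begin{theorem}\label{thm:sample}
Let $0<p\le1<q<\infty$, and put
\[
\omega:=\max\Bigl\{1,\frac{1-p/q}{1-p/2}\Bigr\},\qquad s:=\lceil k^\omega\rceil.
\]
Assume that $n\ge2s$.
\begin{enumerate}[{\rm(i)}]
\item Let $\A$ be as above, with $m\ge2C_0s\log(en/s)$. With probability at least $1-2e^{-c_0m}$, the matrix $\A$ allows uniform recovery of order $k$, and $\|\hat\x-\x\|_2\le22\epsilon$ for every feasible $k$-sparse $\x\ne\bm0$ and every solution $\hat\x$ of $\Q^\epsilon_{p,q}$.
\item Every matrix in $\mathbb R^{m\times n}$ that allows uniform recovery of order $k$ has $m\ge k^\omega/4$.
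\end{enumerate}
\end{theorem}

\begin{proof}
(i) With the stated probability, $\delta_{2s}\le1/4$. For $q\le2$, apply Theorem~\ref{thm:main}. For $q>2$, apply Theorem~\ref{thm:beta} with $s$ in place of $k$ and with $\beta^p=s^{1-p/2}\ge k^{1-p/q}$. Then $\xi=\kappa^{-p}$, so
\[
D=1+(1+\kappa^{-q}D)^{p/q}\le1+\sqrt{1+D},
\]
and hence $D\le3$. The theorem applies because $1/4<1/\sqrt{10}$. In both cases the error constant is below $22$.

(ii) Uniform recovery forces any $k$ columns to be independent, so $m\ge k$. This settles $q\le2$. For $q>2$ we use a standard trace argument. Suppose that $m<k^\omega/4$, so that $2m\le n$. Let $\bm\Pi$ be the orthogonal projection onto the space of vectors of $\ker\A$ supported in the first $2m$ coordinates. Its trace is at least $m$, so $\Pi_{ii}\ge1/2$ for some $i\le2m$. The $i$-th column $\h$ of $\bm\Pi$ is $2m$-sparse, and $\|\h\|_2^2=h_i\ge1/2$. Therefore $\|\h\|_q\ge h_i\ge\|\h\|_2/\sqrt2$, and
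\[
R(\h)\le2^{p/2}(2m)^{1-p/2}=2m^{1-p/2}<k^{1-p/q}.
\]
By Lemma~\ref{lem:fail}(ii), uniform recovery fails.
\end{proof}

\begin{remark}
For $p=1$ and $q\ge2$ we have $\omega=2-2/q$. So the exponent in \cite[Theorem 4.5]{YH} cannot be lowered by any choice of matrix.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

The RIP threshold of $\ell_p^p/\ell_q^p$ minimization behaves in three ways. When $B_{p,q}\ge2$ it coincides with the threshold of $\ell_p$-minimization. At $q=2$ it is the smaller constant $\Delta_{p,2}$. For $q>2$ it decays like $c_pk^{-p(1/2-1/q)}$, and uniform recovery needs a number of measurements that is superlinear in $k$.

When $q<2$ and $B_{p,q}<2$, we have shown only that the best constant lies in $[\Delta_{p,q},\Delta_p]$. Our sharpness statements concern large $k$, so the exact value of $\delta_k^*(p,q)$ at a fixed sparsity is also open. A further question is whether Lemma~\ref{lem:cone} extends to compressible signals.

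\end{document}
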